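# Exact Dynamics of Diagonal Expectation Propagation under Variance-Profile Measurements with Lindeberg Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the finite-time large-system limit of diagonal expectation propagation (EP), with its adaptive precisions, for sensing matrices with independent centered entries. The variance profile needs only bounded row and column sums, and the entries need only satisfy the Lindeberg condition. Sparse, banded and heavy-tailed matrices are therefore included. For profiles with uniformly small entries, the Lindeberg condition is also necessary. The limit is a closed deterministic state evolution in which each cavity consists of the signal, a Gaussian process, and a response to past estimation errors. The response can be nonzero even for i.i.d. Gaussian matrices, so the purely Gaussian description of Xiao and Slock does not hold in general. For dense profiles and smooth updates, we construct from the data alone a correction that removes the response.

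## I. Introduction

### A. Motivation

Many problems in communications and statistics ask for a vector $x$ with independent coordinates, given $y=Ax+w$. Message passing splits this task into scalar problems, and a state evolution (SE) specifies the channel seen by each coordinate. Such descriptions are rigorous for approximate message passing (AMP) with i.i.d. Gaussian matrices [2], and for EP with one common site precision under invariant ensembles [3], [4].

Diagonal EP [5] keeps a separate precision for each coordinate. Xiao and Slock [1] studied it for Gaussian matrices with a variance profile. Their main theorem [1, Thm. 3] states that the cavity errors form a centered Gaussian process, whose covariance is defined by a Dyson equation conditioned on the random history. They remove its temporal correlation with an oracle. They leave open a practical correction and the extension to non-Gaussian or sparse matrices.

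This paper answers three questions. What is the deterministic limit of diagonal EP? For which matrices does it hold? Can its memory be removed without an oracle?

### B. Proof Strategy and Main Technical Difficulty

Each EP step inverts $\sigma^{-2}A^{\mathsf T}A+\Gamma_t$, where $\Gamma_t$ depends on $A$. For our matrices, Gaussian conditioning is unavailable and the operator norm of $A$ may diverge. The inverse therefore cannot be approximated uniformly by polynomials in $A$.

We instead expand every linear step around one fixed resolvent with a large constant loading. This expansion converges whatever the norm of $A$ is. The large loading also turns the leave-one-out estimates into contractions.

To identify the limit, we construct a bounded operator on a Gaussian space that plays the role of $A$. The same expansion applies to this operator, and EP driven by it can be solved explicitly. Two random probe vectors then identify the diagonal of the adaptive inverse.

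### C. Related Work

Çakmak et al. [6] derived self-averaging of the EP cavity variances at fixed points under freeness assumptions. Deterministic equivalents for non-adaptive variance-profile resolvents are classical [7].

For first-order iterations, variance profiles are treated in [8]–[10]. Han [10] obtains an SE with response terms for sub-Gaussian entries of order $N^{-1/2}$. Dandi et al. [11] give a cavity proof for i.i.d. sub-Gaussian entries. Dwivedi and Kim [12] prove AMP universality for constant profiles under uniform integrability of fourth powers. These theorems do not cover adaptive inverses or their diagonals, and they assume more than the Lindeberg condition.

Several of our tools are borrowed. The limit operator is a Hilbert-space form of Yang's rule, which splits a matrix product into a Gaussian part and a regression term [13]. The leave-one-out expansion is in the spirit of [9], [11], and approximating implicit estimators by iterations appears in [10]. We also use fluctuation averaging [14], contraction of the Dyson map [15], and diagonal probing [16]. Estimating response matrices from observed Jacobians follows the work of Han and Xu on gradient descent [17]. The nested covariance in Corollary 1 is known for Bayes-optimal scalar-precision EP [18].

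### D. Contributions

First, Theorem 1 replaces [1, Thm. 3] by a closed SE under weaker hypotheses. Theorem 2 shows that its condition on the entries is sharp.

| | [1] | Theorem 1 |
|---|---|---|
| Entries | Gaussian | Lindeberg condition |
| Variances | all of order $1/M$ | bounded row and column sums |
| Signal | $4+\epsilon$ moments | two moments |
| Noise | Gaussian, known variance | two moments, possibly mismatched |
| Limit | conditioned on the random history | deterministic |

Second, Theorem 3 gives a counterexample to the Gaussian conclusion of [1] within the assumptions of that paper. Corollary 1 gives a matched setting in which the cavity errors are Gaussian for every profile.

Third, Theorem 4 gives a correction that uses neither the true prior nor the profile.

### E. Organization

Sections II and III contain the tools and the model, and Section IV states the results. Section V proves the dynamic theorem, Section VI derives its consequences, and Section VII treats the correction. Two technical propositions are proved in the appendices.

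## II. Preliminaries

### A. Notation

Measurement indices are $i\in[M]$ and signal indices are $j,k\in[N]$. The letters $a,b,c$ range over their disjoint union $\mathcal V$. Put $\epsilon_i=-1$, $\epsilon_j=1$ and $\mathcal E=\operatorname{diag}(\epsilon_a)$.

The horizon $T$ is fixed. We write $z_t=(z_{t,a})_a$ and $z_a=(z_{t,a})_{0\le t\le T}$. Superscripts, as in $B^{ts}$, denote entries of time-indexed matrices. The Euclidean or Frobenius norm is $|\cdot|$. Limits are taken as $N\to\infty$, and constants $C$ do not depend on $N$ or on indices. The class $C_b^\infty$ consists of bounded smooth functions with all derivatives bounded.

An *array* is a sequence, in $N$, of families $v=(v_a)_{a\in\mathcal V}$ of random vectors of fixed dimension. Its norm is given by
$$\|v\|^2=N^{-1}\sum_a\mathbb E|v_a|^2 .$$
It is *uniformly square-integrable* (USI) if $\lim_{K\to\infty}\limsup_N\|v1_{\{|v|>K\}}\|=0$. A *label* is a uniformly bounded deterministic array. Convergence *in measure* refers to the measure $N^{-1}\sum_a\mathbb P$.

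### B. Definitions

**Definition 1 (Variance-profile matrix).** The matrix $A\in\mathbb R^{M\times N}$ has independent centered entries with variances $S_{ij}$. For a constant $\kappa$, we have $M\le\kappa N$, and all row and column sums of $S$ are at most $\kappa$. The *Lindeberg condition* is
$$\frac1N\sum_{i,j}\mathbb E\big[A_{ij}^21_{\{|A_{ij}|>\tau\}}\big]\to0\quad\text{for every }\tau>0.\tag{L}$$

For example, (L) holds if $A_{ij}=S_{ij}^{1/2}Z_{ij}$, where the $Z_{ij}$ are i.i.d. from a fixed standardized law and $\max S_{ij}\to0$. It still holds after independent Bernoulli($p$) thinning and rescaling, provided $\max S_{ij}/p\to0$.

Set
$$H=\begin{pmatrix}0&A\\A^{\mathsf T}&0\end{pmatrix},\qquad S_{ab}=\mathbb EH_{ab}^2 .$$
Let $\omega=(X,W,e,e')$ have independent components, with $X,W\in L^2$ and $e,e'$ uniform signs. Let $(\omega_a)$ be i.i.d. copies of $\omega$, independent of $H$.

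**Definition 2 (Causal recursion).** A causal recursion is
$$(\Lambda_t-H)z_t=f_t,\qquad\Lambda_t=\operatorname{diag}(\Lambda_{t,a}).\tag{1}$$
Here $\Lambda_{t,a}$ and $f_{t,a}$ are measurable functions of $(\omega_a,z_{<t,a})$, with $0<\lambda_-\le\epsilon_a\Lambda_{t,a}\le\lambda_+$ and $f_{t,a}$ of at most linear growth. With $F_a(z_a)_t=\Lambda_{t,a}z_{t,a}-f_{t,a}$, the recursion reads $F_a(z_a)=\sum_bH_{ab}z_b$.

**Definition 3 (Gaussian system).** A Gaussian system for (1) consists of vectors $\xi_a\sim\mathcal N(0,\Sigma_a)$ independent of $\omega$, random vectors $\bar z_a$, and deterministic lower-triangular matrices $P_a,B_a$ with $\epsilon_aB_a^{tt}\le0$. With $\omega$ in place of $\omega_a$, they satisfy
$$\Sigma_a=\sum_bS_{ab}\mathbb E[\bar z_b\bar z_b^{\mathsf T}],\qquad B_a=\sum_bS_{ab}P_b,\tag{2a}$$
$$F_a(\bar z_a)=\xi_a+B_a\bar z_a,\tag{2b}$$
$$P_a\Sigma_a=\mathbb E[\bar z_a\xi_a^{\mathsf T}],\qquad P_a^{tt}=\mathbb E(\Lambda_{t,a}-B_a^{tt})^{-1}.\tag{2c}$$

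Singular covariances are allowed. Since $\Sigma_b\succeq S_{ab}\mathbb E[\bar z_a\bar z_a^{\mathsf T}]$,
$$p^{\mathsf T}\Sigma_bp=0\ \text{ and }\ S_{ab}>0\quad\Longrightarrow\quad p^{\mathsf T}\bar z_a=0\ \text{ a.s.}\tag{3}$$
Hence $B_a\bar z_a$ does not depend on which solution $P$ of (2c) is used.

### C. Results

**Lemma 1 (Resolvent bound).** Let $H$ be a bounded self-adjoint operator with $\mathcal EH=-H\mathcal E$. Let $\Lambda$ be a bounded multiplication operator with $\mathcal E\Lambda\ge\lambda_->0$. Then $G(\Lambda)=(\Lambda-H)^{-1}$ exists, has norm at most $1/\lambda_-$, and satisfies $\langle\mathcal Ev,G(\Lambda)v\rangle\ge0$.

*Proof.* The operator $\mathcal EH$ is antisymmetric, so $\langle z,\mathcal E(\Lambda-H)z\rangle\ge\lambda_-\langle z,z\rangle$. Apply the Lax–Milgram theorem, and then take $z=G(\Lambda)v$. ∎

**Lemma 2 (Dyson equations).**

1. For random variables $\ell_a\ge\lambda_-$, the equation $p_a=\sum_bS_{ab}\mathbb E(\ell_b+p_b)^{-1}$ has a unique nonnegative solution. Let $\rho=(\ell+p)^{-1}$ and $\rho'=(\ell'+p')^{-1}$ come from two such equations. Then $(S_{ab}\mathbb E[\rho_b\rho_b'])_{a,b}$ is a strict contraction in a weighted maximum norm. The contraction factor and the bounds on the weights depend only on $\kappa,\lambda_-$.

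2. Let $J_a$ be random lower-triangular matrices with $\epsilon_aJ_a^{tt}\ge\lambda_-$ and
$$\mu:=\max_a\sum_bS_{ab}\mathbb E\prod_t\Big(1+\sum_{s<t}|J_b^{ts}|\Big)<\infty .$$
On lower-triangular families with $\epsilon_aB_a^{tt}\le0$, define
$$\mathcal D(B)_a=\sum_bS_{ab}\mathbb E(J_b-B_b)^{-1}.\tag{4}$$
Then $\mathcal D$ has a unique fixed point $B^*$, and every orbit converges to it. In the maximum norm, $|B^*|\le C$ and $|\mathcal D^n(0)-B^*|\le C/n$. If $B$ has the same diagonal as $B^*$, then $|B-B^*|\le C|\mathcal D(B)-B|$. The constants depend only on $\kappa,\lambda_-,\mu,T$ and, in the last bound, on $|B|$.

*Proof.* 1) Use the distance $\max_a|\log((\lambda_-+p_a)/(\lambda_-+p_a'))|$. If two inputs are at distance $\delta$, their images differ coordinatewise by a factor of at most $e^\delta$. The images lie in $[0,\kappa/\lambda_-]$, where
$$\frac{d\log(\lambda_-+p)}{d\log p}\le q:=\frac{\kappa}{\kappa+\lambda_-^2}<1 .$$
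So the map is a $q$-contraction. For the weights $\nu_a=\sqrt{(\lambda_-+p_a)(\lambda_-+p_a')}$, Cauchy–Schwarz gives
$$\sum_bS_{ab}\mathbb E[\rho_b\rho_b']\nu_b\le\sum_bS_{ab}\mathbb E\sqrt{\rho_b\rho_b'}\le\sqrt{p_ap_a'}\le q\nu_a .$$

2) By part 1, the diagonal entries converge geometrically. Put $\rho_t=(J^{tt}-B^{tt})^{-1}$. For $s<t$, the $(t,s)$ entry of $(J-B)^{-1}$ is $\rho_t\rho_sB^{ts}$ plus a sum of products. The factors of these products are the $\rho_r$, off-diagonal entries of $J$ from distinct rows, and entries $B^{t's'}$ with $0<t'-s'<t-s$.

Induct on $t-s$. The entries $(B_a^{ts})_a$ follow an affine recursion whose coefficients converge geometrically. Its limiting linear part is the contraction of part 1. This gives uniqueness, boundedness, geometric convergence and the last bound. ∎

**Lemma 3 (Continuous maps).** Let $v$ be USI and $\varphi$ continuous with at most linear growth. Then $\limsup_N\|\varphi(v')-\varphi(v)\|\to0$ as $\limsup_N\|v'-v\|\to0$. For continuous $\psi$ with at most quadratic growth, the same holds for $N^{-1}\sum_a\mathbb E|\psi(v_a')-\psi(v_a)|$.

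*Proof.* Use uniform continuity on the set where $|v_a|\le K$ and $|v_a'-v_a|\le\delta$. Its complement has measure at most $\|v\|^2/K^2+\|v'-v\|^2/\delta^2$. There the integrands are at most $C(1+|v_a|^2+|v_a'-v_a|^2)$, and USI applies. ∎

## III. System Model and Diagonal Expectation Propagation

### A. Assumptions

We observe $y=Ax+w$.

**Assumption 1 (Signal and noise).** The entries of $x$ and $w$ are i.i.d. copies of $X\in L^2$ and $W\in L^2$, and $A,x,w$ are independent.

**Assumption 2 (Measurements).** The matrix $A$ is as in Definition 1 and satisfies (L).

### B. Diagonal Expectation Propagation

Fix a postulated noise variance $\sigma^2>0$. Given site parameters $\Gamma_t=\operatorname{diag}(\gamma_{t,j})$ and $\beta_t=(\beta_{t,j})_j$, the linear module computes
$$C_t=(\sigma^{-2}A^{\mathsf T}A+\Gamma_t)^{-1},\qquad\hat x_t=C_t(\sigma^{-2}A^{\mathsf T}y+\beta_t),\qquad d_{t,j}=[C_t]_{jj}.$$
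The cavity has natural parameters
$$\pi_{t,j}=d_{t,j}^{-1}-\gamma_{t,j}\ge0,\qquad\theta_{t,j}=(\gamma_{t,j}+\pi_{t,j})\hat x_{t,j}-\beta_{t,j}.$$
The cavity error of [1] is $h_{t,j}=\theta_{t,j}/\pi_{t,j}-x_j$.

**Assumption 3 (Site rule).** For a label $\alpha$ and fixed continuous functions $\gamma_t(\cdot),\beta_t(\cdot)$,
$$(\gamma_{t,j},\beta_{t,j})=(\gamma_t,\beta_t)(\alpha_j,x_j,\hat x_{<t,j},\pi_{<t,j}).$$
Each precision argument ranges over the compact set $[0,\infty]$. Moreover, $0<\gamma_-\le\gamma_t\le\gamma_+$ and $|\beta_t|\le C(1+|x_j|+|\hat x_{<t,j}|)$.

The main example is clipped EP. Project $\pi$ onto $[\pi_-,\pi_+]\subset(0,\infty)$ and form $\theta$ with the projected value. Let $\eta,v$ be the mean and variance of the law proportional to $e^{\theta x-\pi x^2/2}P_X(dx)$, and set
$$\gamma_{t+1}=\operatorname{Proj}_{[\gamma_-,\gamma_+]}(1/v-\pi),\qquad\beta_{t+1}=(\gamma_{t+1}+\pi)\eta-\theta.\tag{5}$$
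Chebyshev's association inequality gives $|\eta-\theta/\pi|\le\mathbb E|X-\theta/\pi|$. So (5) satisfies Assumption 3 for every nondegenerate prior in Assumption 1. Damping is also covered. The argument $x_j$ admits rules written in the error domain, as in [1].

### C. Error Recursion

Put $m_t=\hat x_t-x$ and $u_t=\sigma^{-2}(y-A\hat x_t)$. The normal equations give $A^{\mathsf T}u_t=\Gamma_t\hat x_t-\beta_t$. Hence $z_t=(u_t,m_t)$ solves (1) with
$$\Lambda_{t,i}=-\sigma^2,\quad f_{t,i}=-w_i,\qquad\Lambda_{t,j}=\gamma_{t,j},\quad f_{t,j}=\beta_{t,j}-\gamma_{t,j}x_j.\tag{6}$$
The Schur complement formula gives $d_{t,j}=G(\Lambda_t)_{jj}$. We identify $x_j$ with the $X$-component of $\omega_j$, and $w_i$ with the $W$-component of $\omega_i$.

## IV. Main Results

### A. Profile-Dependent State Variables

The state of coordinate $j$ is a covariance $\Sigma_j$ and a lower-triangular matrix $\Pi_j$ with diagonal $\bar\pi_{t,j}\ge0$. Draw $\xi_j\sim\mathcal N(0,\Sigma_j)$ independently of $X$, and define successively
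$$\Theta_{t,j}=\bar\pi_{t,j}X+\xi_{t,j}-\sum_{s<t}\Pi_j^{ts}\bar m_{s,j},\qquad\hat X_{t,j}=\frac{\Theta_{t,j}+\bar\beta_{t,j}}{\bar\gamma_{t,j}+\bar\pi_{t,j}},\qquad\bar m_{t,j}=\hat X_{t,j}-X.\tag{7}$$
Here $(\bar\gamma_{t,j},\bar\beta_{t,j})$ is the site rule evaluated at $(\alpha_j,X,\hat X_{<t,j},\bar\pi_{<t,j})$. The sum over $s<t$ is the *response term*.

The SE is closed by lower-triangular matrices $P_j,Q_i$ satisfying
$$\begin{gathered}P_j\Sigma_j=\mathbb E[\bar m_j\xi_j^{\mathsf T}],\qquad P_j^{tt}=\mathbb E(\bar\gamma_{t,j}+\bar\pi_{t,j})^{-1},\\ Q_i=\Big(\sigma^2I+\sum_kS_{ik}P_k\Big)^{-1},\qquad\Pi_j=\sum_iS_{ij}Q_i,\\ \Sigma_j=\sum_iS_{ij}Q_i\Big(\mathbb E[W^2]\mathbf 1\mathbf 1^{\mathsf T}+\sum_kS_{ik}\mathbb E[\bar m_k\bar m_k^{\mathsf T}]\Big)Q_i^{\mathsf T}.\end{gathered}\tag{8}$$
Appendix A solves these equations forward in time, using one vector Dyson equation and two nonsingular linear systems per step.

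### B. General Finite-Time Dynamic Theorem

**Theorem 1 (Dynamics of adaptive diagonal EP).** Under Assumptions 1–3, the following hold for every fixed $T$.

1. *Well-posedness.* Equations (7)–(8) have a solution. All solutions give the same $\bar\pi_{t,j}$ and the same law of $(X,\xi_j,\Theta_j,\hat X_j)$.

2. *Linear variances.* For $t\le T$,
$$\frac1N\sum_j\mathbb E\Big|d_{t,j}-\frac1{\gamma_{t,j}+\bar\pi_{t,j}}\Big|^2\to0 .$$

3. *Empirical law.* For every continuous $\psi$ of at most quadratic growth,
$$\frac1N\sum_j\Big\{\psi(\alpha_j,x_j,\hat x_j,\gamma_j,\beta_j)-\mathbb E\psi(\alpha_j,X,\hat X_j,\bar\gamma_j,\bar\beta_j)\Big\}\to0\quad\text{in }L^1 .$$

4. *Cavities.* For bounded continuous $\psi$, part 3 also holds with $(\theta_j,\pi_j)$ and $(\Theta_j,\bar\pi_j)$ appended to the respective arguments.

**Theorem 2 (Necessity of the Lindeberg condition).** Let $A$ be as in Definition 1, with $\max S_{ij}\to0$. Suppose that part 2 of Theorem 1 holds at $t=0$ for every initialization $\Gamma_0=\gamma I$, $\gamma>0$. Then (L) holds.

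### C. Consequences: Response and Gaussianity

**Theorem 3 (Non-Gaussian cavity errors).** Let $M=N$, $A_{ij}\sim\mathcal N(0,1/N)$, $W\sim\mathcal N(0,1)$ and $\sigma=1$. Let $X$ have density proportional to $\exp(-x^2/2+\delta\cos x)$. Run (5) from $\gamma_0=1/2$ and $\beta_0=0$, with $[\gamma_-,\gamma_+]=[\pi_-,\pi_+]=[1/4,2]$.

For every sufficiently small $\delta>0$, no projection is active in the SE. The empirical law of $(x_j,h_{1,j})$ converges weakly in probability to the law of $(X,cX+Z)$, where $c<0$ and $Z$ is centered Gaussian and independent of $X$. Thus the limiting cavity error is correlated with the signal and is not Gaussian.

This example uses the true prior, the true noise variance, and an initialization allowed in [1]. It therefore contradicts the Gaussian conclusion of [1, Thm. 3]. In [1, App. F], the conditioned column has a conditional mean, but the reference process is taken to be centered.

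**Corollary 1 (Matched case).** Under Assumptions 1 and 2, let $\mathbb EW^2=\sigma^2$, and let $X$ have density $e^{-V}$ with $\gamma_-\le V''\le\gamma_+$. Run (5) from $\gamma_0=1/\operatorname{Var}X$ and $\beta_0=\gamma_0\mathbb EX$, with $[\pi_-,\pi_+]$ containing every $\bar\pi_{t,j}$. Then the response term vanishes, $\bar\pi_{t,j}$ is nondecreasing in $t$, and $\Sigma_j^{st}=\bar\pi_{\min(s,t),j}$.

### D. Data-Driven Correction

The oracle of [1] subtracts past cavity *errors*, and it cannot be implemented in general. For a Gaussian prior with matched initialization, EP is stationary, so $h_1=h_0$ and the oracle cavity equals $x$ itself. Our correction uses past *estimates*.

**Assumption 4.** We have $S_{ij}\le\kappa/N$, and $X$ has all moments. The site rule does not use $x_j$. Its derivatives $\partial_s$ with respect to $\hat x_{s,j}$ are jointly continuous and are bounded by a polynomial in $|\hat x_{<t,j}|$.

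The rule (5) qualifies if the projection of $\gamma$ is replaced by a $C^1$ clipping function that is constant outside a compact interval.

Let $\hat S_{ij}=\hat S_{ji}=A_{ij}^2$ if row $i$ and column $j$ both have squared norm at most $\kappa+1$. Set all other entries of $\hat S$ to zero. For an integer $L$, define lower-triangular matrices by $\hat J_i=-\sigma^2I$ and
$$\hat J_j^{tt}=\gamma_{t,j},\qquad\hat J_j^{ts}=\operatorname{Proj}_{[-L,L]}(\hat x_{t,j}\,\partial_s\gamma_t-\partial_s\beta_t)\quad(s<t).$$
Starting from $\hat B=0$, apply $L$ times the update
$$\hat B_a\leftarrow\sum_b\hat S_{ab}(\hat J_b-\hat B_b)^{-1}.\tag{9}$$
Finally, set
$$\hat\Pi_j=-\hat B_j,\qquad\hat\Sigma_j=\sum_i\hat S_{ij}u_iu_i^{\mathsf T},\qquad\tilde\theta_j=\sum_iA_{ij}u_i+\hat\Pi_j\hat x_j .$$

**Theorem 4 (Corrected cavities).** Under Assumptions 1–4, the SE has a solution with $\Pi_j,\Sigma_j$ uniformly bounded for which the following holds. For every continuous $\psi$ of at most quadratic growth, both
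$$\frac1N\sum_j\mathbb E\big[|\hat\Pi_j-\Pi_j|+|\hat\Sigma_j-\Sigma_j|\big]\quad\text{and}\quad\mathbb E\Big|\frac1N\sum_j\big\{\psi(x_j,\tilde\theta_j)-\mathbb E\psi(X,\Pi_j\mathbf 1X+\xi_j)\big\}\Big|$$
vanish under $\lim_{L\to\infty}\limsup_{N\to\infty}$.

The same is true if the rule at time $t$ takes as further arguments the leading $t\times t$ blocks of $\hat\Pi_j,\hat\Sigma_j$, projected onto a fixed compact convex set. These arguments are held fixed in $\partial_s$, and the SE then depends on $L$.

Thus $\tilde\theta_j$ is asymptotically a Gaussian observation of $x_j$ with estimated gain and covariance, and the correction can run inside the iteration. If the $\Sigma_j$ are uniformly positive definite, Cholesky whitening gives a fresh Gaussian noise at each time.

## V. Proof of the General Finite-Time Dynamic Theorem

### A. The Limit Operator

Let $\Omega$ be generated by $\omega$ and an independent sequence of i.i.d. standard Gaussians. Let $\mathcal G\subset L^2(\Omega)$ be the closed linear span of that sequence. Choose linear isometries $U_a:L^2(\Omega)\to\mathcal G$ with mutually orthogonal ranges. On $L^2(\Omega)^{\mathcal V}$ define
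$$(\mathbb Kv)_a=\sum_bS_{ab}^{1/2}U_bv_b,\qquad\mathbb H=\mathbb K+\mathbb K^* .$$
Then $(\mathbb Kv)_a$ is Gaussian and independent of $\omega$, and
$$\mathbb E[(\mathbb Kv)_a(\mathbb Kv')_a]=\sum_bS_{ab}\mathbb E[v_bv_b'].\tag{10}$$
The adjoint is $(\mathbb K^*v)_a=\sum_bS_{ab}^{1/2}U_a^*v_b$. If the projection of each $v_b$ onto $\mathcal G$ is $\sum_sp_b^s(\mathbb K\bar z_s)_b$, it follows that
$$(\mathbb K^*v)_a=\sum_b\sum_sS_{ab}\,p_b^s\,\bar z_{s,a}.\tag{11}$$
Lemma 1 applies to $\mathbb H$, whose resolvent we denote by $\mathbb G(\Lambda)$. Let $\bar z$ solve (1) with $(\mathbb H,\omega)$ in place of $(H,\omega_a)$.

**Proposition 1 (Solution of the limit recursion).**

1. With $\xi_t=\mathbb K\bar z_t$, the family $(\bar z,\xi)$ is a Gaussian system. Every Gaussian system has the same $B_a^{tt}$ and the same law of $(\omega,\xi_a,\bar z_a)$.
2. Suppose that $F_a$ is $C^1$ in $z$ and that $J_a=DF_a(\bar z_a)$ has all moments. Then one may take $B=B^*$ from Lemma 2, with $P_a=\mathbb E(J_a-B_a)^{-1}$.
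3. Suppose that $f_{t,a}=e$ for all $a$, and that $\Lambda_t$ and the earlier rules do not use $e$. Then $\bar z_{t,a}=(e+\xi_{t,a})/(\Lambda_{t,a}-B_a^{tt})$.

*Proof.* See Appendix A. ∎

### B. Smooth Recursions and Closure

Call (1) *smooth* if $\Lambda_t=\lambda\mathcal E$ and $f_{t,a}=f_t(\omega_a,\alpha_a,z_{<t,a})$, for a label $\alpha$ and fixed functions $f_t\in C_b^\infty$.

**Proposition 2 (Smooth recursions).** Under Assumption 2 there is $\lambda_0$, depending only on $\kappa$, with the following property. For every smooth recursion with $\lambda\ge\lambda_0$, the arrays $z$ and $\bar z$ are USI. For $\psi\in C_b^\infty$,
$$\frac1N\sum_a\big\{\psi(\omega_a,\alpha_a,z_a)-\mathbb E\psi(\omega,\alpha_a,\bar z_a)\big\}\to0\quad\text{in }L^1.$$

*Proof.* See Appendix B. ∎

Fix $\lambda=\max(\lambda_0,\gamma_+,\sigma^2)$ and $\lambda_-=\min(\gamma_-,\sigma^2)$. An *elementary pair* of arrays has the form
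$$v_a=\varphi(\omega_a,\alpha_a,z_a),\qquad\bar v_a=\varphi(\omega,\alpha_a,\bar z_a),$$
with $\varphi\in C_b^\infty$ and $z$ a smooth recursion of any fixed length. A pair $(v,\bar v)$ is *matched* if, for every $\delta>0$, some elementary pair $(v',\bar v')$ satisfies
$$\limsup_N\big(\|v-v'\|+\|\bar v-\bar v'\|\big)\le\delta .$$
Labels, paired with themselves, are matched, and so is $((\omega_a),\omega)$. Limits of matched pairs in this seminorm are matched. Smooth recursions can be concatenated, so finitely many matched pairs form a vector-valued matched pair.

**Proposition 3 (Closure).** Let $(v,\bar v)$ be matched.

1. Both arrays are USI. The pair $(\varphi(v),\varphi(\bar v))$ is matched for every continuous $\varphi$ of at most linear growth.
2. For continuous $\psi$ of at most quadratic growth, $N^{-1}\sum_a\{\psi(v_a)-\mathbb E\psi(\bar v_a)\}\to0$ in $L^1$.
3. Let $(\Lambda,\bar\Lambda)$ be matched, with $\epsilon_a\Lambda_a,\epsilon_a\bar\Lambda_a\in[\lambda_-,\lambda]$. Then $(G(\Lambda)v,\mathbb G(\bar\Lambda)\bar v)$ is matched.

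*Proof.* Elementary arrays are bounded, which gives USI. By Lemma 3, it suffices to prove parts 1 and 2 for elementary pairs. On their bounded range, $\varphi$ and $\psi$ are uniform limits of $C_b^\infty$ functions. Part 1 follows, and part 2 follows from Proposition 2.

For part 3, first take $\Lambda=\bar\Lambda=\lambda\mathcal E$. By Lemma 1 we may assume that $(v,\bar v)$ is elementary. Its image is then one more step of a smooth recursion. That step is USI, so its smooth cutoffs approximate it.

For general $\Lambda$, iterate
$$q\mapsto G(\lambda\mathcal E)\big(v+(\lambda\mathcal E-\Lambda)q\big)$$
from $q=0$, and do the same with $\mathbb G,\bar v,\bar\Lambda$. Each pair of iterates is matched, because $\Lambda$ is bounded. Both maps are contractions with factor $1-\lambda_-/\lambda$, and their fixed points are $G(\Lambda)v$ and $\mathbb G(\bar\Lambda)\bar v$. ∎

### C. Adaptive Precisions and Induction

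*Proof of Theorem 1.* Construct the limit recursion for (6) step by step. At time $t$, use in the site rule the numbers $\bar\pi_{s,j}=-B_j^{ss}$, $s<t$, which are already determined. They are at most $\kappa/\sigma^2$.

At a measurement index, (2b) says
$$\bar z_i=Q_i(W\mathbf 1-\xi_i),\qquad Q_i=(\sigma^2I+B_i)^{-1}.$$
By (3) we may take $P_i=-Q_i$. With $\Pi_j=-B_j$, equations (2) become (7)–(8). Conversely, these formulas turn any solution of (7)–(8) into a Gaussian system. Proposition 1 therefore gives part 1.

We now show by induction that $(z_t,\bar z_t)$ is matched and that part 2 holds. Assume both before time $t$. Part 2 implies $\pi_{s,j}-\bar\pi_{s,j}\to0$ in measure for $s<t$. So $\pi_s/(1+\pi_s)$ is matched with the label $\bar\pi_s/(1+\bar\pi_s)$. By Assumption 3 and Proposition 3, the pairs $(\Lambda_t,\bar\Lambda_t)$, $(f_t,\bar f_t)$ and $(z_t,\bar z_t)$ are matched.

It remains to identify the diagonal of $G=G(\Lambda_t)$. EP does not use the sign arrays $e,e'$. Put
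$$v=Ge,\qquad v'=Ge',\qquad\rho_a=(\Lambda_{t,a}-B_a^{tt})^{-1}.$$
Averaging over the signs gives
$$\mathbb E\big[(e_av_a-\rho_a)(e_a'v_a'-\rho_a)\big]=\mathbb E(G_{aa}-\rho_a)^2 .$$
By Proposition 3, the average over $a$ of the left side differs by $o(1)$ from its counterpart for $\mathbb H$. By part 3 of Proposition 1, $\bar v_a=\bar\rho_a(e+g_a)$ and $\bar v_a'=\bar\rho_a(e'+g_a')$ with $g_a,g_a'\in\mathcal G$. The counterpart is therefore $\mathbb E[ee'\bar\rho_a^2g_ag_a']$. This is zero, since $e$ is independent of the other factors. Part 2 holds at time $t$, and the induction is complete.

Part 3 now follows from Proposition 3. For part 4, the array $(\gamma_{t,j}+\bar\pi_{t,j})\hat x_{t,j}-\beta_{t,j}$ is matched with $\Theta_{t,j}$. It differs from $\theta_{t,j}$ by $(\pi_{t,j}-\bar\pi_{t,j})\hat x_{t,j}$, which tends to zero in measure. ∎

**Remark 1.** The proof is unchanged if the algorithm replaces $d_t$ by an approximation with vanishing normalized error. Theorem 3 thus also applies to the predictable-precision recursion of [1].

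## VI. Consequences of the Dynamic Theorem

### A. Sharpness of the Lindeberg Condition

*Proof of Theorem 2.* The argument is a version of Raikov's classical criterion for sums of squares. Let $\varphi(s)=e^{-s}-1+s$ and $p_{ij}=S_{ij}-\mathbb E\varphi(A_{ij}^2)\in[0,S_{ij}]$. Since $1/d_{0,j}\le[C_0^{-1}]_{jj}$, we have $\sigma^2\pi_{0,j}\le\sum_iA_{ij}^2$. For large $N$, independence gives
$$-\sum_i(p_{ij}+S_{ij}^2)\le\sum_i\log(1-p_{ij})\le\log\mathbb Ee^{-\sigma^2\pi_{0,j}}.$$
By hypothesis, the right side equals $-\sigma^2\bar\pi_{0,j}+o(1)$ on average over $j$. Equations (8) and the bound $P_k^{00}\le1/\gamma$ give
$$\sigma^2\bar\pi_{0,j}\ge\sum_iS_{ij}-\frac{\kappa^2}{\sigma^2\gamma}.$$
Hence $\limsup_NN^{-1}\sum_{i,j}\mathbb E\varphi(A_{ij}^2)\le\kappa^2/(\sigma^2\gamma)$. Let $\gamma\to\infty$. Since $\varphi(s)\ge c_\tau s$ for $s\ge\tau^2$, with $c_\tau>0$, condition (L) follows. ∎

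### B. A Nonzero Response

We use the Brascamp–Lieb and Cramér–Rao bounds in the following form: a density $e^{-V}$ with $0<k_-\le V''\le k_+$ has variance in $[1/k_+,1/k_-]$.

*Proof of Theorem 3.* By uniqueness and symmetry, the SE does not depend on $j$ or $N$. For $\delta\le1/2$, the variance bounds give $1/v-\pi\in[1/2,3/2]$, and (8) gives $\bar\pi_t\in[1/3,1]$. So the projections are inactive.

At time zero, (7)–(8) yield
$$\bar\pi_0=\tfrac12,\qquad\hat X_0=\Theta_0=\tfrac12X+\xi_0,\qquad\Sigma^{00}=\frac{4+\mathbb EX^2}{12}.$$
Regard $\gamma_1,\beta_1,\eta$ as functions of $\Theta_0$. Since $\eta'=v$ and $\beta_1=\eta/v-\theta$, we have $\beta_1'=\eta\gamma_1'$. Thus $J^{10}=\gamma_1'(\hat X_1-\eta)$.

By part 2 of Proposition 1, $\Pi=(I+P)^{-1}$ and $P=\mathbb E(J+\Pi)^{-1}$. With $\rho_1=(\bar\gamma_1+\bar\pi_1)^{-1}$, the off-diagonal entries give
$$\Pi^{10}\big(1-\tfrac12\bar\pi_1\mathbb E\rho_1\big)=\tfrac12\bar\pi_1\,\mathbb E\big[\rho_1\gamma_1'(\Theta_0)(\hat X_1-\eta(\Theta_0))\big].\tag{12}$$
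Here $\bar\pi_1\mathbb E\rho_1<1$, because $\bar\pi_1=(1+\mathbb E\rho_1)^{-1}$.

Up to a constant, the log-partition function of the tilted prior is
$$\theta^2/3+\delta e^{-1/3}\cos(2\theta/3)+O(\delta^2).$$
The error and its first three derivatives are $O(\delta^2)$ uniformly in $\theta$. Therefore
$$\gamma_1'(\theta)=-\tfrac23\delta e^{-1/3}\sin(2\theta/3)+O(\delta^2).$$
Lemma 1 bounds all second moments, so (12) gives $\Pi^{10}=O(\delta)$. As $\delta\to0$, every limit point of the parameters solves the SE for $\delta=0$.

At $\delta=0$, all variables are centered and jointly Gaussian, $\rho_1$ is constant, and $\bar m_1=\rho_1(\xi_1-X)$. Equation (8) reads
$$\Sigma^{10}=\tfrac12\bar\pi_1\big(1+\rho_1(\Sigma^{10}+\tfrac12)\big),$$
whose solution is $\Sigma^{10}=1/2$. Hence $\mathbb E[\Theta_0\hat X_1]=1/2$. Also $\mathbb E\Theta_0^2=2/3$ and $\eta=2\Theta_0/3$, so $\mathbb E[\Theta_0(\hat X_1-\eta)]=1/18$. Gaussian integration by parts gives
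$$\mathbb E\big[\sin(2\Theta_0/3)(\hat X_1-\eta)\big]=\tfrac1{27}e^{-4/27}>0 .$$
By (12), $\Pi^{10}/\delta$ has a negative limit.

Finally, $\bar m_0=\xi_0-X/2$, so
$$\frac{\Theta_1}{\bar\pi_1}-X=\frac{\Pi^{10}}{2\bar\pi_1}X+\frac{\xi_1-\Pi^{10}\xi_0}{\bar\pi_1}.$$
Part 4 of Theorem 1 gives the stated limit. It is not Gaussian, by Cramér's decomposition theorem. ∎

### C. The No-Response Special Case

*Proof of Corollary 1.* The variance bounds show that the projection in (5) is inactive. By uniqueness, it suffices to verify the proposed solution. Suppress $j$, put $\rho_t=(\bar\gamma_t+\bar\pi_t)^{-1}$, and set $\bar\pi_{-1}=\xi_{-1}=\Theta_{-1}=0$. We add the identity $\mathbb E[\bar m_s\bar m_t]=\mathbb E\rho_t$, $s\le t$, to the induction.

Let $\mathcal F=\sigma(\Theta_{<t})$. The past of $\xi$ has independent increments, so $\Theta_{t-1}$ is sufficient for $X$. Thus $\eta=\mathbb E[X\mid\mathcal F]$ and $v=\operatorname{Var}(X\mid\mathcal F)$. For $t\ge1$,
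$$\mathbb E(\bar\gamma_t+\bar\pi_{t-1})^{-1}=\mathbb Ev\le\mathbb E\bar m_{t-1}^2=\mathbb E\rho_{t-1}.$$
The diagonal of (8) defines the vector $\bar\pi_t$ as the unique fixed point of a bounded increasing map. By the inequality above, this map does not decrease $\bar\pi_{t-1}$. Hence $\bar\pi_t\ge\bar\pi_{t-1}$.

Extend $\xi$ by an independent increment of variance $\bar\pi_t-\bar\pi_{t-1}$, and set the response to zero. Then
$$\bar m_t=\rho_t\big(\xi_t-\xi_{t-1}+(\eta-X)/v\big),\qquad\rho_t^{-1}=1/v+\bar\pi_t-\bar\pi_{t-1}.$$
Given $\mathcal F$, the variables $\bar m_t$, $\bar m_t^2$ and $\bar m_tX$ have means $0$, $\rho_t$ and $-\rho_t$. For $s<t$, both $\bar m_s+X$ and $\xi_s+\bar\pi_sX$ are $\mathcal F$-measurable. It follows that, for $s\le t$,
$$\mathbb E[\bar m_t\bar m_s]=\mathbb E\rho_t,\qquad\mathbb E[\bar m_t\xi_s]=\bar\pi_s\mathbb E\rho_t .$$
So diagonal matrices $P_j,Q_i,\Pi_j$ satisfy (8), whose last equation becomes $\Sigma_j^{st}=\sum_iS_{ij}Q_i^{ss}=\bar\pi_{s,j}$. ∎

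## VII. Consistency of the Data-Driven Correction

### A. Local Averages

**Lemma 4.** Suppose that Assumption 2 holds and $S_{ij}\le\kappa/N$. For a matched pair $(v,\bar v)$ and continuous $\psi$ of at most quadratic growth,
$$\frac1N\sum_a\mathbb E\Big|\sum_b\hat S_{ab}\psi(v_b)-\sum_bS_{ab}\mathbb E\psi(\bar v_b)\Big|\to0 .$$

*Proof.* Both profiles are symmetric with bounded row sums, so USI lets us assume that $\psi$ is bounded. With $S$ in place of $\hat S$, apply Proposition 3 with the extra label $(NS_{a_Nb})_b$, where $a_N$ maximizes the expected error. It remains to show that
$$\mathbb E\max_{s,s'}\sum_{i,j}s_is_j'(\hat S_{ij}-S_{ij})=o(N),$$
where the maximum is over sign vectors.

First replace $\hat S_{ij}$ by $A_{ij}^2$. By (L), entries with $|A_{ij}|>\tau$ contribute $o(N)$. The remaining centered terms are bounded by $\tau^2$ and have total variance at most $\kappa\tau^2N$. Bernstein's inequality and a union bound over $2^{M+N}$ choices bound their expected maximum by $C\tau N$. Let $\tau\to0$.

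In particular, $\sum_a\mathbb E\big|\sum_b(H_{ab}^2-S_{ab})\big|=o(N)$. So the rows and columns discarded in $\hat S$ have total expected squared norm $o(N)$. ∎

### B. Proof of Theorem 4

*Uniform bounds.* For fixed $N$, each $\hat X_j$ has all moments, by (7). So part 2 of Proposition 1 applies, and we take $\Pi_j=-B_j^*$. The matrix $J_j$ is the unclipped SE counterpart of $\hat J_j$.

Suppose that all moments of $\hat X_{s,j}$, $s<t$, are bounded uniformly in $j$ and $N$. Lemma 1 gives $\|\bar z_t\|\le C$. Since $S_{ab}\le\kappa/N$,
$$\max_a\sum_bS_{ab}\mathbb E\bar z_{t,b}^2\le C .$$
This bounds $\Sigma_a$ up to time $t$. Within that horizon, $\hat X_{t,j}$ appears only in the last row of $J_j$, and it appears linearly. By Cauchy–Schwarz, the quantity $\mu$ of Lemma 2 is bounded, and hence so is $\Pi_j$. Equation (7) then bounds all moments of $\hat X_{t,j}$, completing the induction.

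*Clipping error.* Let $\mathcal D_L$ be the map (4) with the off-diagonal entries of $J$ clipped at $L$. Clipping changes an entry by at most $|J|^2/L$, so $|\mathcal D_L(B^*)-B^*|\le C/L$. Put $\Pi_{j,L}=-\mathcal D_L^L(0)_j$. Lemma 2 gives $\max_j|\Pi_{j,L}-\Pi_j|\le C/L$.

*Convergence.* Fix $L$. By Lemma 4 and induction on $n$, the $n$th iterate of (9) is matched with the label $\mathcal D_L^n(0)$, since both are bounded. Lemma 4 also gives the consistency of $\hat\Sigma_j$. Because $A^{\mathsf T}u_t=\Gamma_t\hat x_t-\beta_t$, the array $\tilde\theta_j$ is matched with
$$\xi_j-\Pi_j\bar m_j+\Pi_{j,L}\hat X_j=\Pi_j\mathbf 1X+\xi_j+(\Pi_{j,L}-\Pi_j)\hat X_j .$$
The last term has norm $O(1/L)$. Proposition 3 and Lemma 3 give the claim.

For the version with feedback, the leading $t\times t$ blocks depend only on iterations before $t$. They are matched with labels, so the induction of Section V-C continues with those labels in the SE. All the bounds above are uniform over labels in the fixed compact set, and hence in $L$. ∎

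## VIII. Conclusion

Diagonal EP has a deterministic finite-time limit under the Lindeberg condition, and this condition is necessary when the variances are uniformly small. The limit contains a response term, which need not vanish even for i.i.d. Gaussian measurements. Under Assumption 4, the term can be estimated and removed.

Our results concern a fixed horizon and site precisions in a compact positive interval, and they give no convergence rate. We have not proved the correction for deterministic sparse profiles, although Theorem 1 covers them.

## Appendix A. Solution of the Limit Recursion

We prove Proposition 1.

*Part 1.* Assume the claim before time $t$, and write $\Lambda_a,f_a$ for the rules at time $t$. By (2b), they are functions of $(\omega,\xi_{<t,a})$. Equations (2a), (2c) and Lemma 2 determine $B_a^{tt}$. Put $\rho_a=(\Lambda_a-B_a^{tt})^{-1}$.

Let $\mathcal X_a$ and $\mathcal Z_a$ be the linear spans of $\xi_{<t,a}$ and $\bar z_{<t,a}$. For $(\chi,o)\in\prod_a(\mathcal X_a\times\mathcal Z_a)$, put
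$$z_a^\circ=\rho_a(\chi_a+o_a+f_a).$$
Write the projection of $z_b^\circ-(\mathbb E\rho_b)\chi_b$ onto $\mathcal X_b$ as $n_b^{\mathsf T}\xi_{<t,b}$, and consider
$$\mathbb E[\chi_a\xi_{s,a}]=\sum_bS_{ab}\mathbb E[z_b^\circ\bar z_{s,b}]\quad(s<t),\qquad o_a=\sum_bS_{ab}\,n_b^{\mathsf T}\bar z_{<t,a}.\tag{13}$$
By (10), the first equation says that $\chi_a$ is the projection of $(\mathbb Kz^\circ)_a$ onto $\mathcal X_a$. By (3), the second does not depend on the choice of $n_b$. So (13) is the fixed-point equation of an affine map of a finite-dimensional space. This map depends only on the past laws.

*A solution of (13) solves the operator recursion.* Let $\mathbb K^\perp$ be $\mathbb K$ followed, in component $a$, by projection onto $\mathcal G\ominus\mathcal X_a$. Elements of that space are independent of $(\omega,\xi_{<t,a})$. Hence
$$\mathbb E(\rho\,\mathbb K^\perp v)_a^2\le\mathbb E[\rho_a^2]\sum_bS_{ab}\mathbb Ev_b^2 .$$
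By part 1 of Lemma 2, the series $z=\sum_{n\ge0}(\rho\,\mathbb K^\perp)^nz^\circ$ converges. It satisfies $z=z^\circ+\rho\xi^\perp$, where $\xi^\perp=\mathbb K^\perp z$.

The variable $\rho_b\xi_b^\perp$ is orthogonal to every square-integrable function of $(\omega,\xi_{<t,b})$. So the first equation in (13) gives $\mathbb Kz=\chi+\xi^\perp$. Next, $z_b$ is a function of $(\omega,\xi_{<t,b},\xi_b^\perp)$, and its projection onto $\mathcal G$ is
$$(\mathbb E\rho_b)(\mathbb Kz)_b+n_b^{\mathsf T}\xi_{<t,b}.$$
By (11) and (13), $(\mathbb K^*z)_a=B_a^{tt}z_a+o_a$. These identities give $(\Lambda-\mathbb H)z=f$. They also give (2), with new row $(n_b^{\mathsf T},\mathbb E\rho_b)$ in $P_b$.

*Solvability.* Apply the preceding step with $f=0$. Lemma 1 gives $z=0$, and hence $\chi=o=0$. So the square linear system (13) is nonsingular, and it has exactly one solution for the given $f$.

*Uniqueness in law.* In any Gaussian system, split $\xi_{t,a}=\chi_a+\xi_a^\perp$ by regression on $\xi_{<t,a}$, and put $o_a=\sum_{s<t}B_a^{ts}\bar z_{s,a}$. Equation (2b) gives $\bar z_t=z^\circ+\rho\xi^\perp$. Then (2a) and (2c) imply (13). The variances $\varsigma_a$ of $\xi_a^\perp$ satisfy
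$$\varsigma_a+\mathbb E\chi_a^2=\sum_bS_{ab}\big(\mathbb E(z_b^\circ)^2+\varsigma_b\mathbb E\rho_b^2\big).$$
This system has a unique solution by Lemma 2, so the law at time $t$ is determined.

*Part 2.* For fixed $\omega$, equation (2b) makes $\bar z_a$ a $C^1$ function of $\xi_a$ with Jacobian $(J_a-B_a)^{-1}$. By Gaussian integration by parts, $P_a'=\mathbb E(J_a-B_a)^{-1}$ satisfies (2c). By (3), the matrices $(P',\mathcal D(B))$ describe the same random variables. Iterate this replacement and pass to the limit using Lemma 2.

*Part 3.* The variable $\rho_ae$ is orthogonal to $\mathcal X_a$ and $\mathcal Z_a$. So $\chi=o=0$ solves (13), and $\bar z_{t,a}=\rho_a(e+\xi_{t,a})$. ∎

## Appendix B. Leave-One-Out Analysis of Smooth Recursions

We prove Proposition 2. Define the residual $\mathsf r(v)_a=F_a(v_a)-\sum_bH_{ab}v_b$. Lemma 1 and induction in time give the deterministic bounds
$$|v-v'|\le C|\mathsf r(v)-\mathsf r(v')|,\qquad\|D\mathsf r(v)^{-1}\|_{\rm op}\le C.\tag{14}$$
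They hold for every principal submatrix of $H$. Put $R=D\mathsf r(z)^{-1}$. Its blocks $R_{ab}$ are lower triangular, with diagonal entries $G(\lambda\mathcal E)_{ab}$.

In parts A–C we assume $|H_{ab}|\le\tau$, where $\tau=\tau_N\to0$ and $\tau\le1$. A superscript $(a)$ denotes the system with index $a$ deleted. For a given $a$, write
$$h=(H_{ab})_{b\ne a},\qquad\zeta_a=\sum_bh_bz_b^{(a)},\qquad\Delta=(z_b-z_b^{(a)})_{b\ne a}.$$
All moments of $|h|$ are bounded, since $\mathbb Ee^{|h|^2}\le e^{2\kappa}$.

### A. Moment Bounds

In the reduced system, $(z_b)_{b\ne a}$ has residual $(h_bz_a)_b$. So (14) gives $|\Delta_{\le t}|\le C|h||z_{\le t,a}|$. More precisely,
$$\Delta_t=G^{(a)}(hz_{t,a}+\delta f_t),\qquad|\delta f_t|\le C|h||z_{<t,a}|,$$
where $\delta f_t$ is the change in the source. The equation at $a$ becomes
$$(\lambda\epsilon_a-h^{\mathsf T}G^{(a)}h)z_{t,a}=f_{t,a}+\zeta_{t,a}+h^{\mathsf T}G^{(a)}\delta f_t .$$
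Since $\mathcal Eh=-\epsilon_ah$, Lemma 1 gives $-\epsilon_ah^{\mathsf T}G^{(a)}h\ge0$. Therefore
$$\lambda|z_{t,a}|\le C+|\zeta_{t,a}|+C|h|^2|z_{<t,a}|.\tag{15}$$

For $2\le p\le16$, Rosenthal's inequality, applied conditionally on the reduced system, gives
$$\|\zeta_{t,a}\|_{L^p}\le C_0\max_b\|z_{t,b}^{(a)}\|_{L^p},$$
where $C_0$ depends only on $\kappa$. Set $\lambda_0=\max(2C_0,\sqrt{2\kappa})$.

Choose $16\ge p_0>\dots>p_T\ge8$. Let $\mathfrak m_t$ be the largest $L^{p_t}$ norm of $z_{t,a}$, over all indices and all principal subsystems. It is finite for each $N$. By (15) and Hölder's inequality,
$$\mathfrak m_t\le\tfrac12\mathfrak m_t+C+C\sum_{s<t}\mathfrak m_s .$$
Hence eighth moments are uniformly bounded in every subsystem.

### B. Linear Response

Write $\approx$ when a difference tends to zero in probability, uniformly in the indices. Define
$$Y_b=\sum_cR_{bc}^{(a)}h_c,\qquad\tilde B_a=\sum_bS_{ab}R_{bb}^{(a)},\qquad\tilde\Sigma_a=\sum_bS_{ab}z_b^{(a)}z_b^{(a)\mathsf T}.$$
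The matrix $R^{(a)}$ has bounded norm and is independent of $h$. Also $S_{ac}\le\tau^2$ and $\mathbb Eh_c^4\le\tau^2S_{ac}$. The moment formulas for linear and quadratic forms give
$$\mathbb E\sum_b|Y_b|^4+\mathbb E\Big|\sum_bh_bY_b-\tilde B_a\Big|^2\le C\tau^2\,\mathbb E\sum_{b,c}|R_{bc}^{(a)}|^2S_{ac}\le C\tau^2.\tag{16}$$

By Taylor's formula, the trial vector $(z_b^{(a)}+Y_bz_a)_b$ has residual $(h_bz_a)_b$, up to an error of norm $C|z_a|^2(\sum_b|Y_b|^4)^{1/2}$. So (14) and (16) imply
$$\sum_b|\Delta_b-Y_bz_a|^2\approx0,\qquad\max_b|\Delta_b|\approx0,\qquad F_a(z_a)\approx\zeta_a+\tilde B_az_a.\tag{17}$$

Let $\phi_a(\cdot\,;B)$ be the inverse of $z\mapsto F_a(z)-Bz$. We consider bounded lower-triangular $B$ with $\epsilon_aB^{tt}\le0$, a class that contains $\tilde B_a$ by Lemma 1. In this class, $\phi_a$ has linear growth and bounded derivatives of every positive order.

Let $R'$ be the inverse of $D\mathsf r(z)$ with block row and column $a$ deleted. By (17), $\|R'-R^{(a)}\|_{\rm op}\approx0$. The Schur formulas are
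$$R_{aa}=\Big(DF_a(z_a)-\sum_{b,c}h_bR_{bc}'h_c\Big)^{-1},\qquad R_{bb}=R_{bb}'+\Big(\sum_cR_{bc}'h_c\Big)R_{aa}\Big(\sum_ch_cR_{cb}'\Big).$$
Together with (16) and (17), they give, for $b\ne a$,
$$z_a\approx\phi_a(\zeta_a;\tilde B_a),\quad R_{aa}\approx D\phi_a(\zeta_a;\tilde B_a),\quad z_b\approx z_b^{(a)},\quad R_{bb}\approx R_{bb}^{(a)}.\tag{18}$$

### C. Averaging

Let $O_a$ be $\psi(\omega_a,\alpha_a,z_a)$, an entry of $z_az_a^{\mathsf T}$, or an entry of $R_{aa}$. These variables are bounded in $L^4$. So (18) gives $\max_{b\ne c}\|O_b-O_b^{(c)}\|_{L^2}\to0$.

Let $\Psi_a(\Sigma,B)$ be the mean of the same observable when $(z_a,R_{aa})$ is replaced by $(\phi_a,D\phi_a)(\xi;B)$, with $\xi\sim\mathcal N(0,\Sigma)$ independent of $\omega_a$. Let $\mathbb E_a$ integrate out row $a$ and $\omega_a$.

Given the reduced system, $\zeta_a$ is a sum of independent centered vectors with total covariance $\tilde\Sigma_a$. For a test function with bounded third derivatives, Lindeberg replacement has error at most $C\tau\sum_bS_{ab}|z_b^{(a)}|^3$. A smooth cutoff and the moment bounds handle the quadratic observables. Hence, uniformly in $a$,
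$$\mathbb E_aO_a-\Psi_a(\tilde\Sigma_a,\tilde B_a)\to0\quad\text{in }L^1 .$$

For $b\ne c$, the variable $(1-\mathbb E_b)O_b^{(c)}$ does not depend on row $c$ or on $\omega_c$. It is therefore orthogonal to $(1-\mathbb E_c)O_c$. For deterministic weights $k_b\ge0$ with bounded sum, it follows that
$$\mathbb E\Big|\sum_bk_b(1-\mathbb E_b)O_b\Big|^2\le C\max_bk_b+C\max_{b\ne c}\|O_b-O_b^{(c)}\|_{L^2}.$$
If $\max_bk_b\to0$, we conclude that
$$\sum_bk_b\big\{O_b-\Psi_b(\tilde\Sigma_b,\tilde B_b)\big\}\to0\quad\text{in }L^1.\tag{19}$$
Put $\Phi_b(\Sigma,B)=(\mathbb E[\phi_b\phi_b^{\mathsf T}],\mathbb ED\phi_b)$. Taking $k_b=S_{ab}$ in (19) and using (18) gives
$$\frac1N\sum_a\mathbb E\Big|(\tilde\Sigma_a,\tilde B_a)-\sum_bS_{ab}\Phi_b(\tilde\Sigma_b,\tilde B_b)\Big|\to0.\tag{20}$$

### D. Removal of the Entrywise Bound

Under (L), choose $\tau_N\to0$ so slowly that (L) holds with threshold $\tau_N/2$. Let $H_{ab}'$ be the centered version of $H_{ab}1_{\{|H_{ab}|\le\tau_N/2\}}$, and put $H''=H-H'$. Then $|H_{ab}'|\le\tau_N$ and $\sum_{a,b}\mathbb E(H_{ab}'')^2=o(N)$. The profile $S'$ of $H'$ satisfies $S'\le S$ and $\sum_{a,b}(S_{ab}-S_{ab}')=o(N)$.

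Let $z'$ solve the recursion for $H'$, and let $h,\zeta_a,\Delta$ now refer to $H'$. The residual of $z'$ for $H$ is $-H''z'$, and
$$|(H''z')_a|\le\Big|\sum_bH_{ab}''z_b'^{(a)}\Big|+\Big(\sum_b(H_{ab}'')^2\Big)^{1/2}|\Delta| .$$
By independence, the first term has second moment at most $C\sum_b\mathbb E(H_{ab}'')^2$.

For the second term, (15) gives $|\Delta|\le C(1+|h|)^{2T+1}(1+|\zeta_a|)$. Deleting $h_b$ changes $|h|$ by at most $1$, and $\zeta_a$ by at most $|z_b'^{(a)}|$. So for each $b$, $|\Delta|$ is dominated by a variable that is independent of $H_{ab}$ and has bounded second moment. The second term therefore obeys the same bound as the first.

By (14), $\|z-z'\|\to0$. Thus $z$ is USI, and it suffices to treat $z'$. Equation (20) for $H'$ remains true with $S$ in place of $S'$, because the variables $\Phi_b(\tilde\Sigma_b,\tilde B_b)$ are bounded in $L^1$.

### E. Identification of the Limit

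By part 2 of Proposition 1, the Gaussian system satisfies $(\Sigma_a,B_a)=\sum_bS_{ab}\Phi_b(\Sigma_b,B_b)$ exactly. We compare this equation with (20).

Suppress $a$ and write
$$\phi_t=\rho_t(\xi_t+g_t),\qquad\rho_t=(\lambda\epsilon_a-B^{tt})^{-1},\qquad g_t=f_t+\sum_{r<t}B^{tr}\phi_r .$$
With $\partial_s=\partial/\partial\xi_s$, we have $\partial_s\phi_s=\rho_s$. For $s<t$, the chain rule and Gaussian integration by parts give
$$\begin{aligned}\mathbb E\partial_s\phi_t&=\rho_t\Big(\sum_{s\le r<t}B^{tr}\mathbb E\partial_s\phi_r+\mathbb E\partial_sf_t\Big),\\ \mathbb E[\phi_t\phi_s]&=\rho_t\Big(\sum_{r\le s}\Sigma^{tr}\mathbb E\partial_r\phi_s+\mathbb E[g_t\phi_s]\Big),\\ \mathbb E\phi_t^2&=\rho_t^2\Big(\Sigma^{tt}+2\sum_{r<t}\Sigma^{tr}\mathbb E\partial_rg_t+\mathbb Eg_t^2\Big).\end{aligned}$$

Order the entries by increasing $t$, and within time $t$ as
$$B^{tt},B^{t,t-1},\dots,B^{t0},\Sigma^{t0},\dots,\Sigma^{tt}.$$
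The component of $\Phi$ for $B^{tt}$ is $\rho_t$, which is $\lambda^{-2}$-Lipschitz in $B^{tt}$. For any other entry $y$, with time indices $(t,s)$, the component is $\rho_t\rho_sy$ plus a function of earlier entries. That function is $O(1+|\Sigma|)$. On bounded sets of earlier entries it is bounded and uniformly continuous, uniformly in $a$ and $N$.

Now induct along this order, using $\kappa/\lambda^2\le1/2$. First,
$$\max_a|y_a|\le\tfrac12\max_a|y_a|+C .$$
So the parameters are uniformly bounded, and $\bar z$ is USI. Second, subtract the exact equation from (20). The matrices $\tilde B_a$ are bounded and the matrices $\tilde\Sigma_a$ are bounded in $L^2$, so the earlier entries contribute $o(1)$. This gives
$$\frac1N\sum_a\mathbb E|\tilde y_a-y_a|\le\frac1{2N}\sum_a\mathbb E|\tilde y_a-y_a|+o(1).$$
Hence $(\tilde\Sigma_a,\tilde B_a)-(\Sigma_a,B_a)\to0$ in measure. Equation (19), with $k_b=1/N$ and the observable $\psi$, completes the proof. ∎
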